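# On Polynomial-Time Learnability of Two-Layer ReLU Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter considers learning the generative model $x=A\,\mathrm{ReLU}(Wz+b)$ from its outputs, where the Gaussian input $z$ is hidden and $A$ has full column rank. Wu, Dimakis and Sanghavi raised this problem and gave an algorithm that needs exponentially many samples. We show that polynomial time suffices whenever the row-normalized $W$ has its smallest singular value bounded below and the biases are nonnegative and bounded. The matrix $A$ is recovered exactly, whatever its signs and conditioning. More generally, $A$ is recovered under arbitrary dependence among the hidden units, provided that each unit receives independent Gaussian noise of constant relative size. The method is a convex relaxation of the column-normalized determinant criterion for nonnegative matrix factorization.

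## 1. Introduction

A two-layer ReLU generative model produces samples

$$x=A_\natural\,\mathrm{ReLU}(Wz+b),\qquad z\sim\mathcal N(0,I_k),\tag{1}$$

where $A_\natural\in\mathbb R^{d\times r}$ has full column rank, $W\in\mathbb R^{r\times k}$ and $b\in\mathbb R^r$. Only $x$ is observed. The task is to recover $A_\natural$, $WW^\top$ and $b$, up to the order and scale of the $r$ hidden units.

Wu, Dimakis and Sanghavi [1] solved the one-layer case $A_\natural=I$ with $b\ge0$, and raised the two-layer problem. Their algorithm for (1), stated for $W$ of full row rank, waits for samples in which exactly one unit is active. Already for $W=I$ and $b=0$, such a sample has probability $r2^{-r}$. Chen, Li and Li [2] proved a superpolynomial statistical query lower bound when the rank condition on $A_\natural$ is dropped, and asked for natural conditions that permit efficient learning. To our knowledge, no polynomial-time algorithm was known for (1), even when $W$ is square with condition number two.

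In this letter, we give such an algorithm for every fixed lower bound on the singular values of the row-normalized $W$ and every fixed bound on the biases. The starting point is the criterion of Fu, Huang and Sidiropoulos [3] for nonnegative matrix factorization (NMF). That criterion normalizes each *source* over the samples and leaves the mixing matrix free, which is what (1) calls for. It is nonconvex, however. We show that on rectified data its identifiability argument has a counterpart for a convex relaxation of polynomial size, and that the relaxation can be rounded exactly.

## 2. Background

Stacking $N$ samples of (1) gives $X=AH^\top$, where $H\in\mathbb R_+^{N\times r}$ holds the activations and $A$ is $A_\natural$ up to column scaling.

If the rows of $W$ are orthogonal, the units are independent and independent component analysis (ICA) applies [4]. The provable alternating methods for NMF [5, 6] need an initial point close to $A$. Sum-of-squares dictionary learning [7, 8] needs sparse sources whose non-square moments vanish, which fails for ReLU activations. Algorithms for supervised learning of ReLU networks, such as [9, 10], need to see $z$.

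The geometric theory of NMF makes no independence assumption. After reducing the dimension to $r$, the criterion of [3] seeks unmixing vectors that solve

$$\max_{q_1,\dots,q_r\in\mathcal P}\big|\det[q_1,\dots,q_r]\big|,\qquad \mathcal P=\{q:\ x_\ell^\top q\ge0\ \ \forall \ell,\ \ \bar x^\top q=1\},\tag{2}$$

where $\bar x$ is the sample mean. It identifies $A$ if $H$ is *sufficiently scattered* [11]. The main part of this condition is that the conic hull of the rows of $H$ contains $\{p:\mathbf 1^\top p\ge\sqrt{r-1}\|p\|\}$. The proof in [3] has two halves. Scattering bounds the norm of $A^\top q$ on $\mathcal P$, and Hadamard's inequality then forces every maximizer onto the coordinate vectors.

These results do not come with an efficient solver. The convex formulation in [12] requires facet enumeration, and the recent work [13] sharpens identifiability conditions for a related criterion.

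We will use an enlarged scattering region, in the spirit of the purity level of [14]:

$$\mathcal C_L=\{p\in\mathbb R^r:\ p\ge0,\ \|p-\mathbf 1\|\le L\}.$$

Here and below, $\|\cdot\|$ is the Euclidean or spectral norm. Our result holds for the following class of sources.

**Definition 1 (Rectified source).** Let $B\ge2$ be an integer. A *$B$-rectified source* is a vector $\mathrm{ReLU}(u+\xi)$, where $\xi\sim\mathcal N(0,I_r)$ is independent of the random vector $u$ and, for every $i$,

$$\mathbb E\,e^{u_i^2/B^2}\le2,\qquad \Pr(u_i+\xi_i>0)\ge1/B .$$

Only the marginals of $u$ are restricted. Its joint law is unknown and arbitrary. For example, $u$ may be computed by any number of earlier layers, as in rectified Gaussian belief networks [15].

## 3. Main Result

We work with exact samples and real arithmetic. Square roots, symmetric eigendecompositions and Gaussian sampling are allowed at polynomial cost.

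**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Let $x=A_\natural\,\mathrm{ReLU}(u+\xi)$, where $A_\natural\in\mathbb R^{d\times r}$ has rank $r\ge2$ and the source is $B$-rectified. Given $r$, $B$ and $\delta\in(0,1/2)$, the algorithm uses at most $(r/\delta)^{B^c}$ samples and $d\,(r/\delta)^{B^c}$ operations. With probability at least $1-\delta$, it returns $A_\natural$ exactly, up to permutation and positive scaling of the columns.*

**Corollary 1.** *In model (1), scale the rows of $W$ to unit norm, which loses no generality. Suppose that $WW^\top\succeq\lambda I$ and $0\le b_i\le\beta$. For fixed $\lambda>0$ and $\beta$, the following can be computed in time $\mathrm{poly}(d,r,1/\varepsilon,1/\delta)$, with probability at least $1-\delta$:*

- *$A_\natural$ exactly, up to permutation and positive scaling of its columns;*
- *$WW^\top$ and $b$ to accuracy $\varepsilon$, up to the same permutation;*
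- *a model of the form (1) within total variation distance $\varepsilon$ of the true one.*

*The degree of the polynomial is $O\big(((1+\beta)/\lambda)^{O(1)}\big)$.*

*Proof.* The vector $(Wz+b)/\sqrt\lambda$ has the law of $u+\xi$, where $u\sim\mathcal N(b/\sqrt\lambda,\ WW^\top/\lambda-I)$. This gives a $B$-rectified source with $B=\lceil4(1+\beta)/\sqrt\lambda\rceil$, so Theorem 1 applies.

Unmixing fresh samples now yields exact samples of a one-layer model with nonnegative bias. By (5) and Lemma 1(d) below, its units have been rescaled by factors between $B^{-O(1)}$ and $B^{O(1)}$. Its pre-activation covariance $\Sigma$ therefore has condition number $\chi\le rB^{O(1)}$.

By [1, Theorem 1 and Corollary 1], such a model is learned in polynomial time from $\tilde O(\chi^2r^2\varepsilon^{-2}\log(r/\delta))$ samples. The errors are at most $\varepsilon$ in total variation, $\varepsilon\operatorname{tr}\Sigma$ for the covariance in Frobenius norm, and $\varepsilon\sqrt{\operatorname{tr}\Sigma}$ for the bias. Decrease $\varepsilon$ by a polynomial factor and renormalize the diagonal. ∎

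No upper bound on $\|W\|$ is needed, so all pairs of pre-activations may have correlation $0.99$. Exact recovery of $A_\natural$ matters for the total variation guarantee, because the law of $x$ puts constant mass on each facet of the cone spanned by $A_\natural$. Table 1 compares the available guarantees.

**Table 1.** Guarantees for recovering the mixing matrix.

| Approach | Sources | Warm start | Cost |
|---|---|---|---|
| ICA [4] | independent | no | polynomial |
| Alternating NMF [5, 6] | independent, or sparse with bounded correlations | yes | polynomial |
| Separable NMF [1] | model (1) | no | exponentially many samples |
| Volume criteria [3, 12] | sufficiently scattered | no | no polynomial bound |
| Theorem 1 | $B$-rectified | no | polynomial for fixed $B$ |

The normalization of [3] makes all the $q_i$ in (2) range over the *same* polytope. If $q$ is uniform on $\{q_1,\dots,q_r\}$, the squared objective equals $r^r\det\mathbb E[qq^\top]$. Thus (2) is a problem about one distribution on $\mathcal P$, and we can relax that distribution to a pseudo-expectation [16].

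Set

$$\kappa=32B^6,\qquad D=\kappa^{11},\qquad L=\kappa^{41}.$$

A quantity is called *polynomial* if it is at most $(r/\delta)^{B^{O(1)}}$. The numbers $N$ and $K$ below are sufficiently large polynomial quantities.

**Definition 2 (Feasible pseudo-expectation).** A linear functional $\tilde{\mathbb E}$ on polynomials in $q$ of degree at most $4D$ is *feasible* if $\tilde{\mathbb E}1=1$ and

$$\tilde{\mathbb E}[(\bar x^\top q-1)\phi]=0,\quad \tilde{\mathbb E}[\phi^2]\ge0,\quad \tilde{\mathbb E}[(x_\ell^\top q)\phi^2]\ge0,\quad \tilde{\mathbb E}[(\kappa-\|q\|^2)\phi^2]\ge0$$

for all $\ell$ and all polynomials $\phi$ for which the degrees are admissible.

**Algorithm.** Draw two batches of $N$ samples. The first batch, $x_1,\dots,x_N$, defines $\mathcal P$. Choose coordinates on its span so that $\frac1N\sum_\ell x_\ell x_\ell^\top=I_r$. Start with an empty list $\mathcal F$ and perform $r$ rounds of the following steps.

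1. Let $n=r-|\mathcal F|$, and let $V\in\mathbb R^{r\times n}$ be an orthonormal basis of $\mathcal F^\perp$. Find a feasible $\tilde{\mathbb E}$ that attains at least half of
$$\max_{\tilde{\mathbb E}\text{ feasible}}\ \det\tilde{\mathbb E}[V^\top qq^\top V].\tag{3}$$
2. Define
$$U=V\big(I+n\tilde{\mathbb E}[V^\top qq^\top V]\big)^{-1/2},\quad s=U^\top q,\quad T(\zeta)=n\tilde{\mathbb E}[(\zeta^\top s)\,ss^\top].\tag{4}$$
3. Draw $\zeta\sim\mathcal N(0,I_n)$, and let $w$ be a unit eigenvector for the largest eigenvalue of $T(\zeta)$. For each sign, find a vertex $q$ of $\mathcal P$ that maximizes $\pm(Uw)^\top q$ to within $N^{-6}/2$ times the range of this objective on $\mathcal P$.
4. Accept such a vertex if $q\notin\mathcal F$ and the second-batch samples orthogonal to $q$ span a space of dimension $r-1$. In that case, add it to $\mathcal F$ and end the round. Otherwise return to Step 3, at most $K$ times.

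Finally, invert the matrix whose rows are the members of $\mathcal F$, and map the result back to $\mathbb R^d$.

Rounding by a random contraction of a pseudo-moment tensor is due to Ma, Shi and Steurer [8]. Finishing with a linear program is familiar from dictionary learning [17]. The main new ingredient is Lemma 2 below, which uses the hidden noise to certify a norm bound that can be combined with Hadamard's inequality.

## 4. Proof of Theorem 1

This section proves correctness. The operation count is given in Section 5.

### 4.1. Properties of the sample

Let $g=u+\xi$ and define

$$m_i=\mathbb E\,\mathrm{ReLU}(g_i),\qquad h_i=\mathrm{ReLU}(g_i)/m_i,\qquad f_i(t)=\mathbb E\,\mathrm{ReLU}(g_i+t)/m_i .$$

We have $\mathbb Eg_i^2\le2B^2$. The density of $g_i$ is at most $1/2$, so $\Pr(g_i>1/B)\ge1/(2B)$. Since $f_i'(t)=\Pr(g_i+t>0)/m_i$, it follows that

$$\frac1{2B^2}\le m_i\le2B,\quad \mathbb Eh_i^2\le\frac\kappa4,\quad f_i'(0)\ge\frac1{2B^2},\quad 0\le f_i''\le\kappa,\quad \mathbb E\,hh^\top\succeq\frac2\kappa I.\tag{5}$$

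For the last bound, Gaussian integration by parts gives $\mathbb E[(a^\top h)\xi_i]=a_if_i'(0)$. Bessel's inequality then gives $\mathbb E(a^\top h)^2\ge\sum_ia_i^2f_i'(0)^2$.

We also use the Gaussian change of measure. For a measurable set $E$ and a fixed vector $t$, Cauchy–Schwarz gives

$$\Pr\big((u,\xi+t)\in E\big)=\mathbb E\big[1_E(u,\xi)\,e^{t^\top\xi-\|t\|^2/2}\big]\le e^{\|t\|^2/2}\Pr\big((u,\xi)\in E\big)^{1/2}.\tag{6}$$

Let $h^{(\ell)}$ and $\xi^{(\ell)}$ be the values of $h$ and $\xi$ in sample $\ell$, and let $\bar h$ be the sample mean of $h$. Following [3], normalize the columns by setting $H_{\ell i}=h^{(\ell)}_i/\bar h_i$. Write $H_\ell\in\mathbb R^r$ for row $\ell$, and put $Q=H^\top H/N$.

**Lemma 1.** *For a polynomial $N$, the following hold with probability at least $1-\delta/4$.*

- *(a) $\mathrm{cone}\{H_1,\dots,H_N\}\supseteq\mathcal C_L$.*
- *(b) $Q\succeq I/\kappa$, $\ Q_{ii}\le\kappa/2$ and $\mathbb E\,hh^\top\preceq2Q$.*
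- *(c) $\big|\frac1N\sum_\ell H_{\ell i}(\xi^{(\ell)})^\alpha-\mathbb E[h_i\xi^\alpha]\big|\le(\kappa r)^{-20D}$ for all $i$ and all multi-indices with $|\alpha|\le2D$.*
- *(d) $\|\bar h-\mathbf 1\|\le1/2$, and every positive entry of $H$ is at least $N^{-2}$.*

*Proof.* There are polynomially many variables $h_i\xi^\alpha$ and $h_ih_j$, and each has a polynomial second moment. By Chebyshev's inequality and a union bound, all their sample means attain any prescribed inverse-polynomial accuracy. This gives (c), the bound on $\bar h$, and $\|Q-\mathbb E\,hh^\top\|\le1/\kappa$. With (5), the last bound gives (b). The probability that some sampled $g_i$ lies in $(0,2\kappa N^{-2})$ is at most $r\kappa/N$, which completes (d).

For (a), it suffices to show that the $h^{(\ell)}$ generate a cone containing $\mathcal C_{2L}$, because entrywise multiplication by $\bar h$ maps $\mathcal C_L$ into $\mathcal C_{2L}$.

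Take a point of $\mathcal C_{2L}$ and round each coordinate in $(0,1/2)$ to $0$ or $1/2$, in all possible ways. The point is a convex combination of the results, which lie in $\mathcal C_{4L}$. It is therefore enough to treat $p\in\mathcal C_{4L}$ with entries in $\{0\}\cup[1/2,\infty)$. The zero set $Z$ of such a $p$ has at most $16L^2$ elements.

Put $\tau=20\kappa^2L$, and choose an inverse-polynomial $\eta_1$ such that

$$(\sqrt{\kappa r}+\kappa\tau)\,e^{\tau^2/4}\,\eta_1^{1/4}\le1/4 .\tag{7}$$

Let $\rho^2=B^2\log(4r/\eta_1)$ and $\eta=\frac12\eta_1e^{-48\rho^2L^2}$. Then $1/\eta$ is polynomial.

For fixed $Z$, the sets $\{h_Z=0,\ v^\top h<0\}$, $v\in\mathbb R^r$, form a class of VC dimension at most $r$. By the $\varepsilon$-net theorem [18], $O(\eta^{-1}(r\log(1/\eta)+\log(1/\delta')))$ samples hit every member of probability greater than $\eta$, except with probability $\delta'$. By a union bound, we may assume this for all $Z$ with $|Z|\le16L^2$.

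Suppose that $p$ is not in the cone of the samples that vanish on $Z$. Then some unit vector $v$ with $v_Z=0$ is nonnegative on these samples and has $v^\top p<0$. Hence $\Pr(h_Z=0,\ v^\top h<0)\le\eta$.

Given $u$, the vector $h_Z$ is independent of $v^\top h$. If $u_j\le\rho$ for all $j\in Z$, then $\Pr(h_Z=0\mid u)\ge e^{-3\rho^2|Z|}$. Therefore

$$\Pr(v^\top h<0)\le2re^{-\rho^2/B^2}+\eta\,e^{48\rho^2L^2}=\eta_1 .$$

We next shift the noise to obtain a contradiction. Whenever $f_j(t)\ge1/4$, we have $f_j'(t)\ge1/(4\kappa^2)$. For $t\ge0$ this follows from (5). For $t<0$ it follows from $f_j(t)^2\le\Pr(g_j+t>0)\,\mathbb Eh_j^2$.

Since $f_j$ increases from $0$ to $\infty$ and $f_j(0)=1$, there is thus a vector $t$ with $t_Z=0$ such that

$$f_j(t_j)=p_j-v_j/4\quad(j\notin Z),\qquad \|t\|\le4\kappa^2(4L+1/4)\le\tau .$$

Let $h'_j=\mathrm{ReLU}(g_j+t_j)/m_j$. Then $\mathbb E\,v^\top h'=v^\top p-1/4<-1/4$.

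On the other hand, (6) gives $\Pr(v^\top h'<0)\le e^{\tau^2/2}\eta_1^{1/2}$, and (5) gives $(\mathbb E\|h'\|^2)^{1/2}\le\sqrt{\kappa r}+\kappa\tau$. Cauchy–Schwarz and (7) yield $\mathbb E\,v^\top h'\ge-1/4$, a contradiction. ∎

Assume from now on that the first batch satisfies Lemma 1. In the coordinates of the algorithm, $x_\ell=AH_\ell$, where the invertible matrix $A$ represents $A_\natural$ with positively scaled columns. We analyze the algorithm in the variable

$$a=A^\top q,\qquad\text{so that}\qquad x_\ell^\top q=H_\ell^\top a,\quad \bar x^\top q=\mathbf 1^\top a,\quad \|q\|^2=a^\top Qa .$$

Note that $A^\top A=Q^{-1}$. The desired vectors are $q_i=A^{-\top}e_i$. They lie in $\mathcal P$ and satisfy $\|q_i\|^2\le\kappa/2$.

Every feasible $\tilde{\mathbb E}$ obeys Cauchy–Schwarz and the following two rules, within the degree limit.

**(R1)** The polynomial $\kappa\|q\|^2-\|a\|^2$ is a sum of squares. Hence $\tilde{\mathbb E}\|a_I\|^{2j}\le\kappa^{2j}$ for every index set $I$, by induction on $j$. Cauchy–Schwarz then gives $|\tilde{\mathbb E}a^\alpha|\le\kappa^{|\alpha|}$.

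**(R2)** Suppose that $y\le\mathbf 1$ entrywise and $\|y\|\le L$. By Lemma 1(a), $\mathbf 1-y$ is a nonnegative combination of the $H_\ell$. Hence $\tilde{\mathbb E}[(1-y^\top a)\sigma]\ge0$ for every sum of squares $\sigma$.

We combine (R2) with the Markov–Lukács theorem [19]: a univariate polynomial of degree at most $2j+1$ that is nonnegative on $[t_0,t_1]$ equals $(t-t_0)\sigma_0+(t_1-t)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degree at most $2j$. For instance, the choices $y=e_i$ and $y=-Le_i$ show that $\tilde{\mathbb E}$ respects every polynomial inequality in $a_i$ of degree at most $D+1$ that is valid on $[-1/L,1]$.

### 4.2. A norm bound and Hadamard's inequality

The next lemma says that coordinates with small third moments carry little squared norm. Its proof applies (6) with a shift proportional to the *unknown* $a$, and approximates the density ratio by the square of a polynomial.

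**Lemma 2.** *For every feasible $\tilde{\mathbb E}$ and every $I\subseteq\{1,\dots,r\}$,*

$$\sum_{i\in I}\tilde{\mathbb E}a_i^2\le4\kappa^{-3}+2\kappa^6\sum_{i\in I}\tilde{\mathbb E}a_i^3 .$$

*Proof.* Put $\Lambda=\kappa^4$, $Y=\sum_{i\in I}a_i\xi_i$ and $\nu=\|a_I\|^2$. Let $\psi(a,\xi)$ be the Taylor polynomial in $a$, of total degree $D$, of $\exp(-\Lambda Y/2-\Lambda^2\nu/4)$. By feasibility,

$$0\le\frac1N\sum_\ell\tilde{\mathbb E}\big[(H_\ell^\top a)\,\psi(a,\xi^{(\ell)})^2\big]\le\tilde{\mathbb E}\,\mathbb E\big[(a^\top h)\psi^2\big]+\frac12 .\tag{8}$$

For the second inequality, regard $(a^\top h)\psi^2$ as a polynomial in $(a,h,\xi)$. Its coefficients have absolute sum at most $e^4r(\Lambda r)^{2D}$. By (R1) and Lemma 1(c), the sampling error is at most $e^4r(\Lambda r)^{2D}\kappa^{2D+1}(\kappa r)^{-20D}\le1/2$.

Write $\psi^2=P+R$, where $P$ collects the terms of degree at most $D$ in $a$. Then $P$ is the degree-$D$ Taylor polynomial of $\exp(-\Lambda Y-\Lambda^2\nu/2)$, and

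$$R=\sum_{D<j+2k\le2D}c_{jk}Y^j\nu^k,\qquad |c_{jk}|\le\frac{\Lambda^j(\Lambda^2/2)^k}{j!\,k!}.$$

*The remainder.* Consider the seminorm $\|\phi\|_*=(\tilde{\mathbb E}\,\mathbb E\,\phi^2)^{1/2}$ on polynomials in $a$ of degree at most $2D$ with random coefficients. Since $\mathbb EY^{2j}=(2j-1)!!\,\nu^j$, rule (R1) gives $\|Y^j\nu^k\|_*\le\sqrt{2^jj!}\,\kappa^{j+2k}$.

Insert the factor $2^{j+2k-D}\ge1$ in each term, and use $\sum_jt^j/\sqrt{j!}\le\sqrt2\,e^{t^2}$, which follows from Cauchy–Schwarz. We obtain

$$\|R\|_*\le2^{-D}\sum_j\frac{(2\sqrt2\Lambda\kappa)^j}{\sqrt{j!}}\sum_k\frac{(2\Lambda^2\kappa^2)^k}{k!}\le\sqrt2\;2^{-D}e^{10\kappa^{10}} .$$

Lemma 1(b) gives $\|a^\top h\|_*^2\le2\kappa$. As $D=\kappa^{11}$, we conclude that $|\tilde{\mathbb E}\,\mathbb E[(a^\top h)R]|\le1/2$.

*The main term.* By the change of measure, $\mathbb E[h_ie^{-\Lambda Y-\Lambda^2\nu/2}]$ equals $f_i(-\Lambda a_i)$ for $i\in I$, and equals $1$ otherwise. Let $F_i$ be the degree-$D$ Taylor polynomial of $f_i$. Taking Taylor polynomials of this identity gives

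$$\mathbb E[(a^\top h)P]=\mathbf 1^\top a+\sum_{i\in I}a_i\big(F_i(-\Lambda a_i)-1\big).$$

We have $f_i(t)=\sum_k\mathbb E[h_i\mathrm{He}_k(\xi_i)]\,t^k/k!$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial, and $|\mathbb E[h_i\mathrm{He}_k(\xi_i)]|\le\sqrt{\kappa\,k!}$. Thus, for $|t|\le\Lambda$,

$$|f_i(t)-F_i(t)|\le\sqrt{2\kappa}\;2^{-D}e^{4\Lambda^2}t^2\le t^2 .$$

Together with (5), this gives $|F_i(t)-1-f_i'(0)t|\le\kappa t^2$.

For $t\in[-1/L,1]$ we have $|t|^3\le t^3+2t^2/L$, and therefore

$$t\big(F_i(-\Lambda t)-1\big)\le-\kappa^3t^2+\kappa^9|t|^3\le-\tfrac12\kappa^3t^2+\kappa^9t^3 .$$

The two outer expressions are polynomials, so $\tilde{\mathbb E}$ respects the inequality between them at $t=a_i$. Substituting into (8) yields

$$0\le2-\tfrac12\kappa^3\sum_{i\in I}\tilde{\mathbb E}a_i^2+\kappa^9\sum_{i\in I}\tilde{\mathbb E}a_i^3,$$

which is the claim. ∎

Consider a round in which $\mathcal F=\{q_i:i\notin J\}$, where $|J|=n$. Let $\tilde{\mathbb E}$ be the solution found in Step 1, and put $M=\tilde{\mathbb E}[a_Ja_J^\top]$.

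**Lemma 3.** *More than $n/2$ indices $i\in J$ satisfy $n\tilde{\mathbb E}a_i^3\ge\kappa^{-9}$.*

*Proof.* The space $\mathcal F^\perp$ is spanned by the columns $A_J$. Hence $V^\top q$ is a fixed invertible linear image of $a_J$, and the objective in (3) is a positive multiple of $\det M$. The uniform distribution on $\{q_i:i\in J\}$ is feasible and gives the matrix $I/n$. Therefore $\det(nM)\ge1/2$.

Let $I\subseteq J$ consist of the indices that violate the stated bound. Lemma 2 gives $\sum_{i\in I}M_{ii}\le6\kappa^{-3}$, and (R1) gives $\operatorname{tr}M\le\kappa^2$. By Hadamard's inequality and the AM–GM inequality,

$$\kappa^{5|I|}\det(nM)\le\prod_{i\in I}(\kappa^5nM_{ii})\prod_{i\in J\setminus I}(nM_{ii})\le(7\kappa^2)^n .$$

If $|I|\ge n/2$, then $\det(nM)\le(7/\sqrt\kappa)^n<1/2$, a contradiction. ∎

### 4.3. Rounding

Write $U=A_JS$, where $S$ is an invertible $n\times n$ matrix. Then $s=S^\top a_J$, and the objective in Step 3 is $\pm y^\top a_J$ with $y=Sw$. We show that one coordinate of $y$ often carries a constant share of its norm.

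**Lemma 4.** *With probability at least $(4n)^{-33\kappa^{27}}$ over $\zeta$, the vector $y=Sw$ satisfies $0<\|y\|\le(L-1)\|y\|_\infty$.*

*Proof.* Let $\Gamma=(SS^\top)^{-1}$. Writing $V=A_JC$ and using $V^\top V=I$ in (4), we find $\Gamma=A_J^\top A_J+nM$. Moreover, $\|U\|\le1$ and $S^\top e_i=U^\top q_i$. Hence

$$\operatorname{tr}\Gamma\le2\kappa^2n,\qquad \|S\|_F^2\le\kappa n,\qquad n\tilde{\mathbb E}[ss^\top]\preceq I .\tag{9}$$

*The size of $T$.* For any matrix $Z$, both $\|s\|^2\|Zs\|^2-(s^\top Zs)^2$ and $\|q\|^2-\|s\|^2$ are sums of squares. So $n\tilde{\mathbb E}(s^\top Zs)^2\le\kappa\,n\tilde{\mathbb E}\|Zs\|^2\le\kappa\|Z\|_F^2$. Cauchy–Schwarz now gives $\|T(v)\|_F\le\sqrt\kappa\,\|v\|$ for all $v$.

Since $T(c)v=T(v)c$, every finite family of vectors $c_i$ satisfies

$$\Big\|\sum_iT(c_i)^2\Big\|\le\kappa\,\Big\|\sum_ic_ic_i^\top\Big\| .\tag{10}$$

For symmetric $n\times n$ matrices $Z_j$, the Gaussian series inequality [20] states that

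$$\Pr\Big(\Big\|\sum_j\zeta_jZ_j\Big\|\ge\rho\Big)\le2n\exp\Big(-\frac{\rho^2}{2\|\sum_jZ_j^2\|}\Big).$$

Taking $\rho=\sqrt{2\kappa\log(4n)}$, we get $\|T(\zeta)\|\le\rho$ with probability at least $1/2$.

*Good indices.* Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues at most $\kappa^{26}$. By (9), $\operatorname{tr}(I-\Pi)\le2\kappa^{-24}n$. Call $i\in J$ *good* if

$$n\tilde{\mathbb E}a_i^3\ge\kappa^{-9},\qquad \Gamma_{ii}\le16\kappa^2,\qquad \|(I-\Pi)e_i\|\le4\kappa^{-12}.$$

Each of the last two conditions fails for at most $n/8$ indices. By Lemma 3, at least $n/4$ indices are good.

Put $c_i=S^{-1}\Pi e_i$ and $v_i=S^{-1}e_i$. Then $\|c_i\|^2\le\|v_i\|^2=\Gamma_{ii}$ and $\|\sum_ic_ic_i^\top\|\le\kappa^{26}$. For good $i$, apply (R2) to the unit vector in the direction of $(I-\Pi)e_i$, if this vector is nonzero. This gives

$$v_i^\top T(c_i)v_i=n\tilde{\mathbb E}[(e_i^\top\Pi a_J)\,a_i^2]\ge n\tilde{\mathbb E}a_i^3-4\kappa^{-12}\,nM_{ii}\ge\tfrac12\kappa^{-9}.$$

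Thus the largest eigenvalue of $T(c_i)$ is at least $3\mu$, where $\mu=\kappa^{-12}$.

*A shifted draw succeeds.* Fix $\zeta$ such that $G=T(\zeta)$ has norm at most $\rho$, and define

$$\Psi_i=\sum_{k\ge0}2^{-k}\,\|S(G/\rho)^k\,T(c_i)\|_F .$$

For each $k$, (9) and (10) give $\sum_i\|S(G/\rho)^kT(c_i)\|_F^2\le\kappa^{28}n$. By Minkowski's inequality, $\sum_i\Psi_i^2\le4\kappa^{28}n$. Hence some good $i$ has $\Psi_i\le4\kappa^{14}$.

For this $i$, let $\theta$ be the largest eigenvalue of

$$T\big(\zeta+(\rho/\mu)c_i\big)=G+(\rho/\mu)T(c_i),$$

and let $w$ be any corresponding unit eigenvector. Then $\theta\ge2\rho$ and $w^\top T(c_i)w\ge\mu$. The eigenvalue equation gives

$$w=\frac{\rho}{\mu\theta}\sum_{k\ge0}(G/\theta)^k\,T(c_i)\,w .$$

Therefore $y=Sw$ satisfies $\|y\|\le\Psi_i/(2\mu)\le2\kappa^{26}$.

Suppose that $\|y\|_\infty\le\kappa^{-14}$. Then (R2) applies to both $\kappa^{14}y$ and $-\kappa^{14}y$, extended by zeros. Since $y^\top a_J=w^\top s$, the Markov–Lukács theorem and (9) give

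$$n\tilde{\mathbb E}(w^\top s)^4\le\kappa^{-28}\,n\tilde{\mathbb E}(w^\top s)^2\le\kappa^{-28}.$$

By Cauchy–Schwarz,

$$\kappa^{-12}\le w^\top T(c_i)w\le\|c_i\|\,\kappa^{-14}\le4\kappa^{-13},$$

which is false. Hence $\|y\|_\infty>\kappa^{-14}$, and so $\|y\|\le2\kappa^{40}\|y\|_\infty\le(L-1)\|y\|_\infty$.

*Removing the shift.* Let $E$ be the set of $\zeta$ for which every unit top eigenvector of $T(\zeta)$ has the property in the lemma. With probability at least $1/2$, some good $i$ satisfies $\zeta+(\rho/\mu)c_i\in E$. So one fixed good $i$ does so with probability at least $1/(2n)$. Applying (6) to $\zeta$ gives

$$\Pr(\zeta\in E)\ge(2n)^{-2}e^{-\rho^2\|c_i\|^2/\mu^2}\ge(2n)^{-2}(4n)^{-32\kappa^{27}},$$

which proves the lemma. ∎

**Lemma 5.** *If $0<\|y\|\le(L-1)\|y\|_\infty$, then one of the two vertices found in Step 3 equals $q_i$ for some $i\in J$.*

*Proof.* Extend $y$ by zeros. Choose its sign and scale so that $\max_jy_j=\|y\|_\infty=1$. The vectors $\mathbf 1\pm y$ and $\mathbf 1-y+e_j$ all lie in $\mathcal C_L$. By Lemma 1(a), every point of $\mathcal P$ satisfies

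$$|y^\top a|\le1,\qquad a_j\ge-(1-y^\top a)\quad\text{for all }j .$$

A coordinate vector attains the value $1$. The computed vertex therefore has $y^\top a\ge1-N^{-6}$, and $a_j\ge-N^{-6}$ for all $j$.

Since $\mathbf 1^\top a=1$, some $a_i$ is at least $1/r$. The entries of $H$ are at most $N$. So if $H_{\ell i}>0$, Lemma 1(d) gives

$$H_\ell^\top a\ge N^{-2}/r-rN^{-5}>0 .$$

Thus every active constraint has $H_{\ell i}=0$. At a vertex, the active rows span a space of dimension $r-1$, which must then be $e_i^\perp$. Hence $a=e_i$. Finally, $y_i>0$ shows that $i\in J$. ∎

### 4.4. Completing the proof

Consider an ideal run, in which the rank test of Step 4 is replaced by an oracle that tells whether $q\in\{q_1,\dots,q_r\}$. Take $K\ge(4r)^{33\kappa^{27}}\log(2r/\delta)$. By Lemmas 4 and 5, all $r$ rounds of this run succeed except with probability $\delta/2$. The ideal run does not use the second batch, so its candidates are independent of that batch.

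Let $a$ be a candidate with at least two nonzero entries. Suppose that $a_j\ne0$ and $h_j>0$. Given all other variables, the equation $a^\top h=0$ then fixes the value of $\xi_j$, which has probability zero. Almost surely, therefore, every second-batch source orthogonal to $a$ vanishes on the support of $a$. These sources span at most $r-2$ dimensions, and the test rejects.

Now let $a=e_i$, and suppose that the second batch satisfies Lemma 1(a) under its own normalization. The vectors $\mathbf 1-e_i$ and $\mathbf 1-e_i+e_j$, $j\ne i$, are then nonnegative combinations of sources whose $i$th entry is zero. These sources span $e_i^\perp$, and the test accepts.

The actual run thus coincides with the ideal one. With probability at least $1-\delta$, it finds all rows of $A^{-1}$, and its output is $A_\natural$ up to permutation and positive scaling. **Q.E.D.**

## 5. Implementation and Discussion

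We first verify the operation count. In affine coordinates on the hyperplane $\bar x^\top q=1$, Definition 2 consists of $N+2$ linear matrix inequalities in $r^{O(D)}$ moments. Discard the zero samples and rescale the others to unit norm in these inequalities. The constraint $\|q\|^2\le\kappa$ bounds all moments polynomially.

The feasible set also has a large enough interior. At the centroid of $q_1,\dots,q_r$, every inequality constraint has slack at least $1/(r\sqrt\kappa)$. Take the uniform distribution on a cube of side $(\kappa r)^{-O(1)}$ around this point, within the hyperplane. Expansion in Legendre polynomials shows that all its constraint matrices have eigenvalues at least $(\kappa rD)^{-O(D)}$. So the feasible set contains a ball of inverse-polynomial radius. The polytope $\mathcal P$ contains the same cube, and it is polynomially bounded because Lemma 1(a) gives $\|a\|\le1$ on it.

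Under these conditions, the ellipsoid method [21] maximizes a concave function to within $\epsilon$ times its range, returns a feasible point, and has cost polynomial in the problem size and $\log(1/\epsilon)$. For Step 1, apply it to the $n$th root of the determinant with $\epsilon=1/(2n)$, noting that $(1-\frac1{2n})^n\ge\frac12$. For Step 3, apply it to the linear objective. Then move inside the current face, without decreasing the objective, until a new constraint becomes active. At most $r$ such moves reach a vertex.

The dimension $d$ enters only through the initial and final changes of coordinates, and it does so linearly. On failure events, the algorithm is stopped at its budget. This proves the bounds in Theorem 1.

Some bound on the biases is necessary. Take $r\ge3$, $W=I$ and $b=\beta\mathbf 1$. Let $O$ be an orthogonal matrix that fixes $\mathbf 1$ and is not a permutation. Without rectification, $A_\natural$ and $A_\natural O$ produce the same Gaussian law. With rectification, the laws of $N$ samples therefore differ by at most $Nre^{-\beta^2/2}$ in total variation. Every algorithm thus needs $\Omega(e^{\beta^2/2}/r)$ samples, and the dependence on $B$ in Theorem 1 cannot be polynomial.

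The result has limits. The exponent is large and has not been optimized, so the algorithm is not practical, and we report no simulations. We do not know whether the exponent in Corollary 1 must depend on $\lambda$. Singular $WW^\top$ and noise added to the outputs are not covered.

In summary, the output layer of a ReLU generator can be found exactly in polynomial time once each hidden unit has a constant share of randomness of its own, however the units otherwise depend on each other. For fixed $\lambda$ and $\beta$, this replaces the exponential sample requirement of [1] by a polynomial bound on both samples and time.
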